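# EXACT LIMITS OF ADAPTIVE ESTIMATION IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## Symmetric unimodal error densities with bounded derivative

A linear model with a fixed number of bounded coefficients and a bounded regular design is considered. The unknown error density $g$ is symmetric and unimodal, $g(0)\ge m>0$, and $g'$ has a bounded concave modulus of continuity $\omega$ on the positive half-line. If some such density has $g(0)>m$, the minimax quadratic risk for known $g$ is asymptotically attainable uniformly over the class if and only if $\omega(t)\log(1/t)\to0$ as $t\downarrow0$. It is attainable by one estimator at every fixed member if and only if this product stays bounded. If the derivative is restricted only by $|g'|\le M$, where $M\ge2m^2$, the best guaranteed efficiency is asymptotically $4m^2/(M\log n)$, and least absolute deviations attains it.

## 1. INTRODUCTION

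Víšek [13, 14] studied an adaptive regression estimator for errors whose density is symmetric, decreasing on the positive half-line and twice continuously differentiable, with $\sup|g'|<M$. Remark 5 of [13] explains the last requirement: it makes the error of the density estimate uniform over the class. We ask whether efficiency can be made uniform too, by any estimator, and how much smoothness this requires.

We compare the quadratic risk of an estimator with the minimax risk for known $g$ at the same sample size. Let $\Pi_n$ be the smallest ratio of these risks that can be guaranteed over the class described in the abstract. Under Conditions A, B and C below we prove that

$$\Pi_n=(1+o(1))\left(1+\frac6{I_*}\int_{n^{-1/2}}^{n^{-1/3}}\frac{\omega(t)}t\,dt\right)+O\big(\omega(n^{-1/4})\log\log n\big),\tag{1}$$

where $I_*$ is the infimum of the Fisher information over the class. Uniform adaptation is possible exactly under the Dini–Lipschitz condition $\omega(t)\log(1/t)\to0$. Adaptation at every fixed density is possible exactly when this product is bounded (Theorem 3). For Víšek's densities with $g(0)\ge m$, where $m^2<M$, the worst-case risk ratio is of exact order $\log n$ (Corollary 1).

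Adaptation at a fixed symmetric density with finite Fisher information is classical; see Stone [12], Beran [1] and Bickel [2]. Klaassen [10] showed that it is not uniform over all such densities, while Bickel and Klaassen [3] obtained uniformity on suitable compact families. Gupta, Lee and Price [8] attain the information of a smoothed density in finite samples. Compton and Valiant [6] proved a polynomial gap to the two-point testing rate for general symmetric unimodal densities. Their examples have jumps and lie outside our classes. Under stronger shape restrictions, adaptation is known up to logarithmic factors [5, 6] or constant factors [15]. The present results give necessary and sufficient smoothness conditions and the exact leading constant. They also cover densities with infinite Fisher information.

The integral in (1) has a simple origin. Where the density has height $y$, the sample cannot locate changes of slope narrower than about $(y/n)^{1/3}$. A statistician who knows $g$ can use them down to a width of about $n^{-1/2}$. Our lower bound hides such changes in the tails, at all heights simultaneously.

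The idea of a random staircase is taken from [6]. One-step estimation with a score learned from a small subsample follows [2]. Our estimator differs from Víšek's, and its tuning is intended only for the asymptotic argument.

## 2. NOTATIONS

We observe
$$Y_i=X_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n,\qquad\beta\in\Theta\subset\mathcal R^p,$$
where the errors are independent with density $g$. The matrix with rows $X_i^{\mathrm T}$ is denoted by $X$. Estimators take values in the closed convex set $\Theta$. This is no restriction, since projection onto $\Theta$ in the norm $\|X\cdot\|$ does not increase the loss below. Put
$$R_n(T,g)=\sup_{\beta\in\Theta}\frac1p\,\mathsf E\|X(T-\beta)\|^2,\qquad R_n^*(g)=\inf_TR_n(T,g),\qquad\Lambda_n(T,g)=\frac{R_n(T,g)}{R_n^*(g)} .$$
The estimator in the definition of $R_n^*(g)$ may depend on $g$. Thus $1/\Lambda_n(T,g)$ is the efficiency of $T$ at $g$.

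For a nonnegative Lipschitz function $f$ let $I(f)=\int_{\{f>0\}}f'^2/f$. This functional is positively homogeneous and subadditive. We write $v=-g'$ and
$$L=\log n,\qquad N=\lceil n/L\rceil,\qquad\varepsilon=L^2n^{-1/2},\qquad y_*=L^{60}n^{-1/2}.$$

Positive constants $c,C$ may change from line to line, and $n$ is always sufficiently large. Unless a density is declared fixed, constants and remainders are uniform in $\beta$ and in $g$ from the class defined next.

## 3. ASSUMPTIONS

**Condition A.** The dimension $p$ is fixed, the rows $X_1,X_2,\dots$ are nonrandom and uniformly bounded, and $X^{\mathrm T}X/n\to Q$ with $Q$ positive definite. The set $\Theta$ is a known closed ball of positive radius centred at the origin.

**Condition B.** The function $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and concave, and $M=\sup\omega<\infty$.

We put $\omega(0)=0$ but allow $\omega(0+)>0$. Such a function is subadditive and satisfies $\omega(t)\ge\omega(1)\min\{t,1\}$.

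**Definition 1.** Fix $m>0$. Let $\bar{\mathcal G}$ consist of the even, nonnegative, locally absolutely continuous functions $g$ with $\int g\le1$ and $g(0)\ge m$, for which a version of $v=-g'$ satisfies
$$v(x)\ge0,\qquad|v(x)-v(z)|\le\omega(|x-z|)\qquad(x,z>0).\tag{2}$$
Let $\mathcal G$ be the set of probability densities in $\bar{\mathcal G}$, and put
$$I_*=\inf_{g\in\mathcal G}I(g),\qquad\Pi_n=\inf_T\sup_{g\in\mathcal G}\Lambda_n(T,g).$$

**Condition C.** Some $g\in\mathcal G$ has $g(0)>m$.

Conditions A, B and C are assumed from now on.

**Remark 1.** For $g\in\bar{\mathcal G}$, integrating (2) over $z\in[x,x+t]$ gives
$$v(x)\le\omega(t)+g(x)/t\qquad(x,t>0).\tag{3}$$
Hence $|g'|\le M$ and $g(x)\le\min\{\sqrt M,1/(2|x|)\}$. For $\omega\equiv M$, condition (2) says exactly that $0\le v\le M$ on $(0,\infty)$. The Cauchy–Schwarz inequality gives $I(g)\ge(\int|g'|)^2\ge4m^2$. Since the loss is at most $Cn$, both $R_n(T,g)$ and $R_n^*(g)$ are $L_1$-continuous in $g$ for each $n$.

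Finally, put
$$\Omega(a,b)=6\int_a^b\frac{\omega(t)}t\,dt,\qquad W_n=\Omega(n^{-1/2},n^{-1/3}),\qquad\rho_n=\omega(n^{-1/4})\log L .$$
Then $W_n\le ML$. Multiplying either endpoint in $W_n$ by a fixed power of $L$ changes it by $O(\rho_n)$.

## 4. DEFINITION OF ESTIMATOR

A *cell* is an interval $B=[a_B,a_B+w_B]\subset[0,\infty)$ with $w_B>0$. Define
$$\phi_B(x)=\min\{1,\;L\,\mathrm{dist}(x,B^c)/w_B\},\qquad y_B=g(a_B),\qquad v_B=\frac1{w_B}\int\phi_B\,v .$$
We have $\int\phi_B=w_B(1-1/L)$, $\int|\phi_B'|=2$ and $|\phi_B'|\le L/w_B$. Integration by parts and the bound $|g'|\le M$ give
$$\big|w_B^{-1}\mathsf E\,\phi_B'(e_1+s)-v_B\big|\le2M|s|/w_B.\tag{4}$$
For a finite family $\mathcal B$ of nonoverlapping cells with $y_B>0$, let
$$J(g,\mathcal B)=2\sum_{B\in\mathcal B}w_Bv_B^2/y_B .$$

Let $\tilde\beta$ minimize $\sum_{i\le N}|Y_i-X_i^{\mathrm T}b|$ over $b\in\mathcal R^p$, and put $\tilde e_i=Y_i-X_i^{\mathrm T}\tilde\beta$.

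**Definition 2.** Given $\mathcal B$ and positive numbers $\hat v_B,\hat y_B$, put
$$\psi(x)=\sum_{B\in\mathcal B}\frac{\hat v_B}{\hat y_B}\big(\phi_B(x)-\phi_B(-x)\big),\qquad\hat J=2\sum_{B\in\mathcal B}\frac{w_B\hat v_B^2}{\hat y_B},\qquad S=\sum_{i=2N+1}^nX_iX_i^{\mathrm T}.$$
The corresponding *one-step estimator* is the projection onto $\Theta$ of
$$\tilde\beta+\hat J^{-1}S^{-1}\sum_{i=2N+1}^nX_i\,\psi(\tilde e_i).\tag{5}$$
The correction is omitted if $\mathcal B$ is empty.

**Definition 3.** Put $w(y)=L^{10}(y/n)^{1/3}$ and
$$\hat g(a)=\frac1{N\varepsilon}\sum_{i=N+1}^{2N}\mathbf 1\{a\le\tilde e_i\le a+\varepsilon\},\qquad\hat y_B=\hat g(a_B),\qquad\hat v_B=\frac1{Nw_B}\sum_{i=N+1}^{2N}\phi_B'(\tilde e_i).$$
Start from $a_0=0$. As long as $\hat g(a_j)\ge y_*$, set
$$a_{j+1}=a_j+\lceil n\,w(\hat g(a_j))\rceil/n .$$
This produces a finite partition $\mathcal P$ of an interval $[0,b]$ into cells. We denote by $\hat\beta^n$ the one-step estimator with $\mathcal B=\{B\in\mathcal P:\hat v_B\ge L^{-2}\}$.

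The estimator $\hat\beta^n$ depends neither on $\omega$ nor on $m$.

## 5. PRELIMINARIES

Let $\nu_n$ be the prior under which the coordinates of $\theta=(X^{\mathrm T}X)^{1/2}\beta$ are independent with density $L^{-1}\cos^2(\pi t/(2L))$ on $[-L,L]$. Its support lies in $\Theta$.

**Assertion 1.** Let $q(\cdot,\mu)$, $\mu\in\mathcal R^n$, be densities which are Lipschitz in $\mu$ and, at each $\mu$, differentiable in $\mu$ for almost all observations. Suppose that their scores have mean zero and covariance at most $J$ times the identity. If $\beta\sim\nu_n$ and $Y\sim q(\cdot,X\beta)$, then every estimator satisfies
$$p^{-1}\mathsf E\|X(T-\beta)\|^2\ge(J+\pi^2L^{-2})^{-1}.$$

Proof. The scalar van Trees inequality [7] bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Apply it to each coordinate of $\theta$, given the others. The first information is at most $J$, because $X(X^{\mathrm T}X)^{-1/2}$ has unit columns. The second equals $\pi^2L^{-2}$. □

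**Lemma 1.** For each $g\in\bar{\mathcal G}$ there are compactly supported $g_j\in\mathcal G$ with $g_j(0)>m$, $I(g_j)<\infty$ and $\limsup I(g_j)\le I(g)$. If $g\in\mathcal G$, they can be chosen to converge to $g$ in $L_1$. In particular, $I_*<\infty$, and $I\ge I_*$ on $\bar{\mathcal G}$.

Proof. Suppose first that $g(0)>m$. Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. For $\lambda<1$ with $\lambda g(0)>m$, and $r\ge1$, put
$$g_{\lambda,r}(x)=\lambda g(x)\chi^2(x/r)+d\,r^{-1}\chi^2(x/(2r)),$$
where $d\in(0,1]$ makes the integral one. This density is nonincreasing on $[0,\infty)$.

On $(0,\infty)$, the increments of $\lambda v(x)\chi^2(x/r)$ over a distance $t$ are at most $\lambda\min\{\omega(t)+Ct/r,\,M\}$. For all large $t$ we have $\lambda M\le\sqrt\lambda\,\omega(t)$. The remaining terms of $-g_{\lambda,r}'$ have supremum and Lipschitz constant at most $C/r$. The increments of $g_{\lambda,r}'$ are therefore at most
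$$\sqrt\lambda\,\omega(t)+C_\lambda r^{-1}\min\{t,1\},$$
and (2) holds for large $r$.

The information is finite because $g_{\lambda,r}$ is Lipschitz, is bounded away from zero on $[-r,r]$, and elsewhere is the square of a smooth compactly supported function. Subadditivity and the triangle inequality in $L_2$ give
$$I(g_{\lambda,r})\le\big(\sqrt{I(g)}+C/r\big)^2+Cr^{-2}.$$
Let $\lambda\uparrow1$, with $r\to\infty$ sufficiently fast. If $\int g=1$, the convergence holds in $L_1$.

Together with Condition C, this provides $g^\circ\in\mathcal G$ with $g^\circ(0)>m$ and $I(g^\circ)<\infty$. For a general $g$, apply the first part to $(1-\eta)g+\eta g^\circ$ and let $\eta\downarrow0$. □

**Lemma 2.** The set $\bar{\mathcal G}$ is compact under uniform convergence. Suppose that, along a sequence of sample sizes, $g_n\in\mathcal G$ converges uniformly to $\bar g$. Let $\mathcal P_n$ partition $[0,b_n]$ into cells with $y_B>0$ and maximal width tending to zero, where $g_n(b_n)\to0$. If $\mathcal B_n\subset\mathcal P_n$ contains every cell with $v_B\ge2L^{-2}$, then
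$$\liminf J(g_n,\mathcal B_n)\ge I(\bar g)\ge I_* .$$

Proof. Relative compactness follows from Remark 1 and the Arzelà–Ascoli theorem. The difference quotients $(g(x)-g(x+t))/t$ satisfy (2). This property passes to uniform limits of $g$, and then to the upper limit as $t\downarrow0$. With Fatou's lemma, this shows that $\bar{\mathcal G}$ is closed.

We use the variational form of Fisher information, as in [9]. Fix a continuously differentiable $u$ with compact support in $(0,\infty)$, and write $v_n=-g_n'$. Since $|\int_Bv_n-w_Bv_B|\le Mw_B/L$, we have, uniformly in $B\in\mathcal P_n$,
$$\int_B(2uv_n-u^2g_n)=w_B\big(2u(a_B)v_B-u(a_B)^2y_B\big)+o(w_B).$$
This is at most $w_Bv_B^2/y_B+o(w_B)$ for every cell, and at most $o(w_B)$ for $B\notin\mathcal B_n$. The cells meeting the support of $u$ have bounded total length. The integral beyond $b_n$ is at most $2g_n(b_n)\sup|u|$. Integration by parts shows that $\int uv_n\to-\int u\bar g'$. Hence
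$$\liminf J(g_n,\mathcal B_n)\ge2\int_0^\infty(-2u\bar g'-u^2\bar g).$$
The supremum of the right side over $u$ is $I(\bar g)$, as one sees by approximating $-\bar g'/\bar g$ on compact subsets of $\{x>0:\bar g(x)>0\}$. Lemma 1 gives the last inequality. □

**Lemma 3.** There is $r_0>0$ such that, for large $k$, any least absolute deviations estimator $\beta_k$ from the first $k$ observations satisfies
$$P(\|\beta_k-\beta\|>r)\le Ce^{-ckr^2}\qquad(0<r\le r_0).$$
In particular, $\max_i|X_i^{\mathrm T}(\tilde\beta-\beta)|\le\varepsilon$ with probability at least $1-n^{-3}$.

Proof. Put $D(z)=\sum_{i\le k}(|e_i-X_i^{\mathrm T}z|-|e_i|)$. Since $g(x)\ge m/2$ for $|x|\le m/(2M)$, we have $\mathsf ED(z)\ge ck\|z\|^2$ for $\|z\|\le r_0$. Let $Z=\sup_{\|z\|\le r}|D(z)-\mathsf ED(z)|$. By convexity, $\|\beta_k-\beta\|>r$ implies $Z\ge ckr^2$.

Symmetrization and contraction give $\mathsf EZ\le Cr\sqrt k$. Changing one error changes $Z$ by at most $Cr$, so the bounded differences inequality gives $P(Z\ge\mathsf EZ+x)\le\exp(-cx^2/(kr^2))$; see [4] for these tools. This proves the bound when $kr^2$ exceeds a large constant. Otherwise it is trivial. □

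**Lemma 4.** Let $g\in\mathcal G$ and $J_0>0$. Let $\mathcal B,\hat v_B,\hat y_B$ depend on the data only through the first $2N$ observations. Suppose that, for each $\beta$, with probability at least $1-n^{-2}$ we have $J(g,\mathcal B)\ge J_0$ and, for all $B\in\mathcal B$,
$$L^{19}n^{-1/2}\le w_B\le L^{-10}y_B,\qquad\hat v_B\ge\tfrac12L^{-2},\qquad|\hat v_B-v_B|\le L^{-12},\qquad\Big|\frac{\hat y_B}{y_B}-1\Big|\le L^{-10}.\tag{6}$$
Then the one-step estimator $T$ satisfies $R_n(T,g)\le(1+o(1))/J_0+CL^{-16}$.

Proof. The exceptional events here and in Lemma 3 contribute $O(1/n)$ to the risk. Condition on the first $2N$ observations outside these events. By (6), $\hat J=(1+O(L^{-10}))J(g,\mathcal B)$. For $|s|\le\varepsilon$, symmetry, (4) and (6) give
$$\mathsf E\psi'(e_n+s)=(1+O(L^{-10}))\hat J,$$
$$\mathsf E\psi^2(e_n+s)\le2\sum_{B\in\mathcal B}\frac{\hat v_B^2}{\hat y_B^2}\,w_B\big(y_B+M(w_B+\varepsilon)\big)=(1+O(L^{-10}))\hat J .$$
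Since $\mathsf E\psi(e_n)=0$, the first relation yields $\mathsf E\psi(e_n-s)=-s\hat J(1+O(L^{-10}))$.

The conditional bias of (5) is therefore $O(\varepsilon L^{-10})$, and contributes $O(L^{-16})$ to the risk. The conditional covariance is at most $(1+o(1))J_0^{-1}S^{-1}$. Finally, $p^{-1}\mathrm{tr}(X^{\mathrm T}XS^{-1})\to1$. □

The next lemma shows that knowledge of the lowest part of the density is of little use.

**Lemma 5.** Put $I_n(g)=\int_{\{g\ge2y_*\}}g'^2/g$. Uniformly in $g\in\mathcal G$, we have $I_n(g)\le ML$ and
$$1/R_n^*(g)\le(1+o(1))I_n(g)+C\rho_n+o(1).$$

Proof. The substitution $y=g(x)$ gives $I_n(g)\le2M\log(\sqrt M/(2y_*))\le ML$.

Let $\tau=L^{-5}n^{-1/2}$ and write $g=g_1+g_2$, where
$$g_1=\frac{g^2}{g+\tau},\qquad g_2=\frac{\tau g}{g+\tau},\qquad\text{so that}\qquad\frac{g_1'^2}{g_1}=g'^2\,\frac{(g+2\tau)^2}{(g+\tau)^3}.$$
Where $g\ge2y_*$, the last expression is at most $(1+o(1))g'^2/g$. Elsewhere it is at most $4g'^2/(g+\tau)$, and there (3) gives $|g'|\le\omega(n^{-1/4})+2y_*n^{1/4}$. Since $\int_0^{2y_*}dy/(y+\tau)\le C\log L$, we obtain
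$$I(g_1)\le(1+o(1))I_n(g)+C\rho_n+o(1)\le CL.\tag{7}$$

Assertion 1 applies with $J=I(g_1)$ to the auxiliary densities
$$q(z,\mu)=\prod_{i=1}^n\big(g_1(z_i-\mu_i)+g_2(z_i)\big).$$
The function $g_2$ is unimodal and bounded by $\tau$, so $\int|g_2(x-s)-g_2(x)|\,dx\le2\tau|s|$. On the support of $\nu_n$ we have $|X_i^{\mathrm T}\beta|\le CLn^{-1/2}$. Thus $q(\cdot,X\beta)$ is within $CL^{-4}$ in $L_1$ of the true joint density.

Projecting an estimator onto the support of $\nu_n$ does not increase its Bayes risk and bounds its loss by $4L^2$. Consequently
$$R_n^*(g)\ge\big(I(g_1)+\pi^2L^{-2}\big)^{-1}-CL^{-2}.$$
Now use (7). □

## 6. LIMITS OF ADAPTATION

We first bound the risk ratio of $\hat\beta^n$.

**Theorem 1.** Under Conditions A, B and C there are numbers $J_n(g)$ such that, uniformly in $g\in\mathcal G$,
$$\Lambda_n(\hat\beta^n,g)\le(1+o(1))\Big(1+\frac{W_n+C\rho_n}{J_n(g)}\Big).\tag{8}$$
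They satisfy $\liminf_n\inf_{g\in\mathcal G}J_n(g)\ge I_*$, and $\liminf_nJ_n(g)\ge I(g)$ for each fixed $g$. Moreover, $\Lambda_n(\hat\beta^n,g)\to1$ for each fixed $g\in\mathcal G$ with $I(g)<\infty$.

Proof. *Accuracy of the cells.* Condition on a preliminary estimate satisfying the last assertion of Lemma 3. The residuals $\tilde e_{N+1},\dots,\tilde e_{2N}$ are then independent errors, each shifted by at most $\varepsilon$. Let $\Gamma=\{j/n:0\le j\le n^2\}$.

The quantity $\hat g(a)$ is an average of $N$ terms bounded by $1/\varepsilon$. Their means are within $2M\varepsilon$ of $g(a)$, and their variances are at most $(g(a)+2M\varepsilon)/\varepsilon$. As $L/(N\varepsilon)\le\varepsilon$, Bernstein's inequality gives, with probability at least $1-n^{-8}$,
$$|\hat g(a)-g(a)|\le C\big(\sqrt{\varepsilon g(a)}+\varepsilon\big).\tag{9}$$

Next consider a cell with
$$y_B\ge y_*/2,\qquad w(y_B)/2\le w_B\le2w(y_B).\tag{10}$$
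It satisfies $cL^{30}n^{-1/2}\le w_B\le CL^{-30}y_B$. The terms averaged in $\hat v_B$ are bounded by $L/w_B^2$ and have variances at most $CL^2y_B/w_B^3\le CnL^{-28}$. By (4) and Bernstein's inequality, with probability at least $1-n^{-8}$,
$$|\hat v_B-v_B|\le C\Big(L^{-13}+\frac{L^2}{Nw_B^2}+\frac\varepsilon{w_B}\Big)\le L^{-12}.\tag{11}$$

Let $\mathcal E$ be the event that (9) holds for all $a\in\Gamma$ and that (11) holds for all cells satisfying (10) with endpoints in $\Gamma$. A union bound and Lemma 3 give $P(\mathcal E)\ge1-n^{-2}$. We now work on $\mathcal E$.

If $a\in\Gamma$ and $\hat g(a)\ge y_*$, then (9) implies $\hat g(a)/g(a)=1+O(L^{-29})$, and in particular $a\le1/y_*$. The recursion in Definition 3 therefore stays in $\Gamma$, and all its cells satisfy (10). On each of them,
$$g(x)=(1+o(1))y_B\ge y_*/2,\qquad w_B\le2w(g(x))\qquad(x\in B).$$
At the last point, (9) gives $g(b)<2y_*$. Thus $\mathcal B$ satisfies (6) and contains every cell of $\mathcal P$ with $v_B\ge2L^{-2}$.

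Define $J_n(g)$ as the infimum of $J(g,\mathcal B)$ over $\beta$ and over outcomes in $\mathcal E$. Lemma 2, applied along subsequences, gives both assertions about $\liminf J_n$. Lemma 4 gives
$$R_n(\hat\beta^n,g)\le(1+o(1))/J_n(g)+CL^{-16}.\tag{12}$$

*Information missed by the cells.* For $B\in\mathcal P$, the number $\bar v=v_B/(1-1/L)$ is a weighted mean of $v$ over $B$. Hence $v\le\bar v+\omega(w_B)$ on $B$, and
$$\int_Bv^2\le\big(\bar v+\omega(w_B)\big)\int_Bv.\tag{13}$$
If $B\notin\mathcal B$, we use (13) with $\bar v\le4L^{-2}$. If $B\in\mathcal B$, we split $v=\phi_Bv+(1-\phi_B)v$ to get
$$\tfrac12w_B\bar v\le\int_Bv\le w_B\bar v+w_B\,\omega(w_B)/L .$$
Substitution in (13) yields
$$\int_Bv^2\le(1+C/L)\Big(w_Bv_B^2+\omega(w_B)\int_Bv\Big).$$

Divide by $y_B$, sum over $\mathcal P$, and substitute $y=g(x)$. Counting both half-lines, we find
$$I_n(g)\le(1+o(1))\left(J(g,\mathcal B)+2\int_{y_*/2}^{\sqrt M}\big(\omega(2w(y))+4L^{-2}\big)\frac{dy}y\right).$$
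For $t=2w(y)$ we have $dy/y=3\,dt/t$. The second term in parentheses is therefore at most
$$\Omega(n^{-1/2},L^{11}n^{-1/3})+C/L\le W_n+C\rho_n+C/L .$$
Since $J_n(g)$ is bounded away from zero, Lemma 5 gives
$$1/R_n^*(g)\le(1+o(1))\big(J_n(g)+W_n+C\rho_n\big).$$
It also gives $1/R_n^*(g)\le CL$. Combining these bounds with (12) proves (8).

If $g$ is fixed and $I(g)<\infty$, Assertion 1 gives $R_n^*(g)\ge1/(I(g)+o(1))$. Together with (12), this proves the last assertion. □

We now construct densities for which this loss is unavoidable. Put
$$W_n^-=\Omega(L^{18}n^{-1/2},L^{-3}n^{-1/3})=W_n+O(\rho_n).$$

**Theorem 2.** Assume Conditions A, B and C. Fix a compactly supported $g_0\in\mathcal G$ with $g_0(0)>m$ and $I(g_0)<\infty$. There are families $\mathcal H_n\subset\mathcal G$ with $\sup_{g\in\mathcal H_n}\int|g-g_0|\to0$ and
$$\inf_T\sup_{g\in\mathcal H_n}\Lambda_n(T,g)\ge(1-o(1))\Big(1+\frac{W_n^-}{I(g_0)}\Big).$$

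Proof. *Construction.* Fix any $r$ such that $(-r,r)$ contains the support of $g_0$. Put
$$t(y)=L^{-1}(y/n)^{1/3},\qquad\sigma(y)=\omega(t(y)/L),\qquad y_0=L^{-3},\qquad z_0=r .$$
As long as $y_k\ge y_*$ and $\sigma(y_k)\ge L^{-2}$, define
$$t_k=t(y_k),\qquad\sigma_k=\sigma(y_k),\qquad\ell_k=L^2t_k,\qquad f_k(x)=\min\big\{\sigma_k,\;\omega\big((t_k/2-|x|)_+\big)\big\},$$
$$\delta_k=\int f_k,\qquad z_{k+1}=z_k+\ell_k,\qquad y_{k+1}=y_k-2\delta_k .$$
We have
$$(1-2/L)\sigma_kt_k\le\delta_k\le\sigma_kt_k,\qquad L^{19}n^{-1/2}\le t_k\le L^{-41}y_k.\tag{14}$$
Thus $y_{k+1}=(1-o(1))y_k$ uniformly, and the recursion stops at a finite index $K$, possibly zero.

Let $U_k$, $0\le k<K$, be independent and uniform on $[\ell_k/8,3\ell_k/8]$. Define an even continuous function $h_U$ as follows. It equals $y_0$ on $[0,r]$. On the block $[z_k,z_{k+1}]$, with midpoint $c_k$, it descends along two disjoint ramps:
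$$-h_U'(x)=f_k(x-c_k-U_k)+f_k(x-c_k+U_k).$$
It equals $y_K\cos^2(x-z_K)$ on $[z_K,z_K+\pi/2]$ and vanishes beyond that interval.

On the $k$th block $h_U'$ is symmetric about $c_k$, so the integral of $h_U$ there is $\ell_k(y_k+y_{k+1})/2$. Hence $\zeta=\int h_U$ does not depend on $U$. By (14), $\sum\ell_k\le L^4\sum2\delta_k\le L$, and so $\zeta\le2L^{-3}(r+L+2)\to0$. Let $\mathcal H_n$ consist of the densities
$$g_U=(1-\zeta)g_0+h_U .$$
They converge to $g_0$ uniformly and in $L_1$, uniformly in $U$. In particular, $g_U(0)>m$.

Each $f_k$ has modulus $\omega$ by subadditivity. The negative derivative of the final cosine piece, extended by zero, has increments at most $2y_K\min\{t,1\}\le\omega(t)$. On $(0,\infty)$, the function $-g_U'$ is thus a sum of nonnegative functions with modulus $\omega$ and essentially disjoint supports. It equals their maximum almost everywhere, and the maximum also has modulus $\omega$. Therefore $g_U\in\mathcal G$.

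*Risk when $U$ is known.* We apply Lemma 4 with the exact values $\hat v_B=v_B$ and $\hat y_B=y_B$, using two kinds of cells.

First divide $[0,r]$ into $\lceil n^{1/4}\rceil$ equal cells, and retain those with $v_B\ge L^{-2}$. They satisfy (6), since $y_B\ge L^{-3}$. By Lemma 2 they contribute at least $I(g_0)-o(1)$ to $J$.

Then add the supports of the $2K$ ramps. For a ramp in the $k$th block,
$$w_B=t_k,\qquad v_B\ge(1-2/L)\sigma_k,\qquad y_{k+1}\le y_B\le y_k,$$
so (6) holds again. By (14), these cells contribute at least
$$(1-o(1))\,2\sum_{k<K}\sigma_k\frac{y_k-y_{k+1}}{y_k}\ge(1-o(1))\,2\int_{y_K}^{y_0}\sigma(y)\frac{dy}y .$$
Either $y_K<y_*$, or $\sigma<L^{-2}$ on $[y_*,y_K]$. Since $2\int_{y_*}^{y_0}\sigma(y)\,dy/y=W_n^-$, the contribution is at least $(1-o(1))W_n^--1/L$. Lemma 4 and the bound $W_n^-\le ML$ now give, uniformly in $U$,
$$R_n^*(g_U)\le\frac{1+o(1)}{I(g_0)+W_n^-}.\tag{15}$$

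*Risk when $U$ is unknown.* The errors have joint density $\bar q(x)=\mathsf E_U\prod_ig_U(x_i)$. This function is Lipschitz, invariant under permutations and even in each coordinate. Its $i$th score is odd in $x_i$ and even in the other coordinates. The information matrix of the family $\bar q(\cdot-\mu)$ is therefore $\mathsf EI(\bar g)$ times the identity, where
$$\bar g=\mathsf E(g_U\mid e_2,\dots,e_n)=(1-\zeta)g_0+\bar h$$
is the conditional density of $e_1$. By subadditivity, $I(\bar g)\le I(g_0)+I(\bar h)$. We show that $\mathsf EI(\bar h)\to0$.

Let $\xi_k$ be the posterior density of $U_k$ given $e_2,\dots,e_n$. On the $k$th block $\bar h\ge y_k/2$, and Young's convolution inequality gives
$$\int_{z_k}^{z_{k+1}}\bar h'^2\le4\delta_k^2\int\xi_k^2 .$$
By Jensen's inequality, $\mathsf E\int\xi_k^2$ can only increase if the posterior is also conditioned on all $U_j$, $j\ne k$. Fix these values, and let $q_u$ be the joint density of $e_2,\dots,e_n$ when $U_k=u$.

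Two error densities with different values of $U_k$ differ only on the $k$th block and its reflection, and there by at most $2\delta_k$. Their $\chi^2$-divergence is at most $16\ell_k\delta_k^2/y_k\le16M^2/(nL)$. Writing $\mathsf E_u$ for the prior average, the resulting upper bound on $\mathsf E\int\xi_k^2$ is
$$\frac4{\ell_k}\,\mathsf E_u\int\frac{q_u^2}{\mathsf E_{u'}q_{u'}}\le\frac4{\ell_k}\,\mathsf E_u\mathsf E_{u'}\int\frac{q_u^2}{q_{u'}}\le\frac4{\ell_k}\Big(1+\frac{16M^2}{nL}\Big)^{n-1}\le\frac C{\ell_k}.$$
Since $\delta_k/\ell_k\le ML^{-2}$ and $\sum2\delta_k/y_k\le\log(y_0/y_K)\le L$, it follows that
$$\mathsf EI(\bar h)\le C\sum_{k<K}\frac{\delta_k^2}{\ell_ky_k}+Cy_K\le\frac CL .$$

By Assertion 1, every estimator satisfies $\sup_UR_n(T,g_U)\ge1/(I(g_0)+C/L)$. Division by (15) completes the proof. □

The two bounds give the main result.

**Theorem 3.** Under Conditions A, B and C, formula (1) holds. It remains true with $\sup_{g\in\mathcal G}\Lambda_n(\hat\beta^n,g)$ in place of $\Pi_n$. Moreover, let $\kappa=\limsup_{t\downarrow0}\omega(t)\log(1/t)$.

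(i) If $\kappa=0$, then $\sup_{g\in\mathcal G}\Lambda_n(\hat\beta^n,g)\to1$.

(ii) If $0<\kappa<\infty$, then $\Lambda_n(\hat\beta^n,g)\to1$ for every fixed $g\in\mathcal G$, but $1<\limsup\Pi_n<\infty$.

(iii) If $\kappa=\infty$, then for every sequence of estimators $T_n$ the densities with $\limsup\Lambda_n(T_n,g)=\infty$ form a residual, and hence dense, subset of $\mathcal G$ in $L_1$.

Proof. Theorem 1 gives the upper bound in (1). For the lower bound, use Theorem 2 with $I(g_0)$ arbitrarily close to $I_*$, as Lemma 1 permits.

If $\kappa<\infty$, then $\limsup W_n\le6\kappa\log(3/2)$ and $\rho_n\to0$. This proves (i) and the finiteness in (ii). It also proves the pointwise assertion in (ii): Theorem 1 covers $I(g)<\infty$ directly, and otherwise $J_n(g)\to\infty$ in (8).

For every $\omega$,
$$W_n^-\ge\Omega(n^{-5/12},n^{-3/8})\ge\tfrac14L\,\omega(n^{-5/12}).$$
Taking $n=\lfloor t^{-12/5}\rfloor$ shows that $\limsup W_n^-\ge3\kappa/5$. Theorem 2 now gives $\limsup\Pi_n>1$ whenever $\kappa>0$.

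For (iii), let $\gamma_n$ be any positive numbers with $\limsup W_n^-/\gamma_n=\infty$. The set $\mathcal G$ is closed in $L_1$ by the compactness in Lemma 2, so it is complete. The sets
$$F_j=\{g\in\mathcal G:\ R_n(T_n,g)\le j\gamma_nR_n^*(g)\ \text{for all }n\ge j\}$$
are closed by Remark 1. By Lemma 1, every nonempty open subset of $\mathcal G$ contains a density $g_0$ as in Theorem 2. It then contains $\mathcal H_n$ for all large $n$, so by that theorem it is not contained in $F_j$. Each $F_j$ is therefore nowhere dense, and $\limsup\Lambda_n(T_n,g)/\gamma_n=\infty$ on a residual set. If $\kappa=\infty$, we may take $\gamma_n=1$. □

**Remark 2.** The last term in (1) is negligible if $\kappa<\infty$. It is also negligible if $\omega(t^2)\ge c\,\omega(t)$ near zero, since then $W_n\ge cL\,\omega(n^{-1/4})$. For example, let $\omega(t)=A(\log(1/t))^{-\alpha}$ near zero. Then $\Pi_n\to1$ for $\alpha>1$, while
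$$\Pi_n\to1+\frac{6A\log(3/2)}{I_*}\quad(\alpha=1),\qquad\Pi_n\sim\frac{6A\,(2^{\alpha-1}-3^{\alpha-1})}{(1-\alpha)I_*}(\log n)^{1-\alpha}\quad(0\le\alpha<1).$$

**Remark 3.** Case (i) includes moduli with $\int_0^1\omega(t)\,dt/t=\infty$, such as $1/(\log(1/t)\log\log(1/t))$ near zero. Their classes contain densities with infinite Fisher information. To see this, replace $h_U$ in the construction by a sufficiently low plateau that descends to zero along a single ramp, with slope $-\omega(\text{distance to the ends of the ramp})$. At a small distance $t$ from the end of the support, $g'^2/g\ge\omega(t)/t$. Uniform adaptation thus holds even on classes where the information is not finite.

We finally return to the densities of [13].

**Corollary 1.** Assume Condition A, let $0<m^2<M$, and let $I_*$ correspond to $\omega\equiv M$. Let $\mathcal V$ consist of the symmetric, twice continuously differentiable densities which are strictly decreasing on $(0,\infty)$ and satisfy $\sup|g'|<M$ and $g(0)\ge m$.

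(a) We have
$$\inf_T\sup_{g\in\mathcal V}\Lambda_n(T,g)\sim\frac M{I_*}\log n .$$

(b) If $M\ge2m^2$, then $I_*=4m^2$. In this case the least absolute deviations estimator, projected onto $\Theta$, attains (a).

(c) For each fixed $g\in\mathcal V$ we have $\Lambda_n(\hat\beta^n,g)=o(\log n)$. Conversely, for all estimators $T_n$ and positive numbers $\gamma_n=o(\log n)$, some fixed $g\in\mathcal V$ has $\limsup\Lambda_n(T_n,g)/\gamma_n=\infty$.

Proof. (a) Convolve a symmetric triangular density of height in $(m,\sqrt M)$ with a narrow normal density. This gives $g^\circ\in\mathcal V$ with $g^\circ(0)>m$ and with negative derivative on $(0,\infty)$. In particular, Condition C holds. Mixing any member of $\mathcal G$ with a small amount of $g^\circ$ and then convolving with a narrow normal density shows that $\mathcal V$ is dense in $\mathcal G$. By Remark 1, the suprema over the two classes agree. Now use (1) with $W_n=ML$.

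(b) The density $me^{-2m|x|}$ belongs to $\mathcal G$ and has information $4m^2$, which is minimal by Remark 1. Take $D$ from Lemma 3 with $k=n$. For fixed $z$, the variable
$$D(z/\sqrt n)+n^{-1/2}\sum_iX_i^{\mathrm T}z\,\mathrm{sign}(e_i)$$
has mean $g(0)z^{\mathrm T}Qz+o(1)$ and variance $O(n^{-1/2})$, uniformly in $\mathcal G$. Along any sequence $g_n\in\mathcal G$ with $g_n(0)\to a$, the convexity argument of [11] therefore gives
$$\sqrt n(\beta_n-\beta)\Rightarrow\mathcal N\big(0,Q^{-1}/(4a^2)\big).$$
By Lemma 3 the losses after projection are uniformly integrable. The maximal risk is thus at most $(1+o(1))/(4m^2)$. Lemma 5 gives $1/R_n^*(g)\le(1+o(1))ML$, which proves (b).

(c) The first assertion follows from Theorem 1. For the second, take $\omega\equiv M'$ with $m^2<M'<M$, and choose $g^\circ$ as above for this class. Let $\mathcal Z$ consist of its twice continuously differentiable members. Equip $\mathcal Z$ with the completely metrizable topology of convergence in $L_1$ and in $C^2$ on compact sets.

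With this $g^\circ$, the approximations in Lemma 1 converge in $\mathcal Z$. In Theorem 2 the number $r$ may be arbitrarily large, and $g_U=(1-\zeta)g_0+L^{-3}$ on $[-r,r]$. Convolving $g_U$ with a sufficiently narrow normal density gives a member of $\mathcal Z$ arbitrarily close to $g_U$ in $L_1$ and in $C^2[-r+1,r-1]$. This changes $\Lambda_n$ arbitrarily little.

Since $W_n^-/\gamma_n\to\infty$, the proof of Theorem 3 shows that each $F_j\cap\mathcal Z$ is closed and nowhere dense in $\mathcal Z$. The sets $\{g:g'<0\text{ on }[1/j,j]\}$ are open in $\mathcal Z$, and they are dense by mixing with $g^\circ$. Baire's theorem provides a density that belongs to all of these sets and to none of the $F_j$. It lies in $\mathcal V$ and has the required property. □

## REFERENCES

[1] R. Beran: An efficient and robust adaptive estimator of location. Ann. Statist. *6* (1978), 292–313.

[2] P. J. Bickel: On adaptive estimation. Ann. Statist. *10* (1982), 647–671.

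[3] P. J. Bickel and C. A. J. Klaassen: Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. Adv. in Appl. Math. *7* (1986), 55–69.

[4] S. Boucheron, G. Lugosi and P. Massart: Concentration Inequalities. Oxford University Press, Oxford 2013.

[5] S. Compton and T. Schramm: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402 (2026).

[6] S. Compton and G. Valiant: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025).

[7] R. D. Gill and B. Y. Levit: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli *1* (1995), 59–79.

[8] S. Gupta, J. C. H. Lee and E. Price: Finite-sample symmetric mean estimation with Fisher information rate. In: Proc. 36th Conference on Learning Theory, 2023.

[9] P. J. Huber: Robust estimation of a location parameter. Ann. Math. Statist. *35* (1964), 73–101.

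[10] C. A. J. Klaassen: Nonuniformity of the convergence of location estimators. In: Proc. Second Prague Symposium on Asymptotic Statistics, North-Holland, Amsterdam 1979, 251–258.

[11] D. Pollard: Asymptotics for least absolute deviation regression estimators. Econometric Theory *7* (1991), 186–199.

[12] C. J. Stone: Adaptive maximum likelihood estimators of a location parameter. Ann. Statist. *3* (1975), 267–284.

[13] J. Á. Víšek: Adaptive maximum-likelihood-like estimation in linear models. Part 1. Consistency. Kybernetika *28* (1992), 5, 357–382.

[14] J. Á. Víšek: Adaptive maximum-likelihood-like estimation in linear models. Part 2. Asymptotic normality. Kybernetika *28* (1992), 6, 454–471.

[15] Q. Wang and C. Gao: Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749 (2026).
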